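# Where Should One Ascent Step Start? Optimal One-Pass Adversarial Noise via a Sharp Zonoid Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial regularizers such as ScaLA's maximize a symmetric KL divergence over a small $\ell_\infty$ ball, and fast training can afford only one ascent step. The gradient of this divergence vanishes at the clean input, so everything depends on how the step is randomized. We ask which randomization is right. We work in the small-radius limit, with input dimension $d$ and $K$ classes. The usual Gaussian start is exact for $K=2$. For $K=3$ it recovers only a $\Theta(d^{-1/4})$ fraction of the maximum in the worst case, however many steps follow. A start with i.i.d. symmetric coordinates has a dimension-free guarantee if and only if its tails are of order $1/t$.

We then randomize the label instead of the input, which costs a single backward pass, and determine the exact worst-case fraction $c_K$ for every $K$. We obtain $c_3\approx0.707$, $c_4\approx0.578$, $c_5=1/2$ and $c_K\sim4/(\pi\sqrt K)$. No method using one backward pass at the clean input has a better dimension-free guarantee. The proof rests on a sharp inequality between the Dirichlet energy and the circumradius of a zonoid.

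## 1 Introduction

Adversarial noise is a standard regularizer for adapting pre-trained language models. Each ascent step used to generate it costs a forward and a backward pass. ScaLA (Zhang et al., 2022) therefore takes one step of projected gradient ascent, called PGA-1, and reports that further steps do not improve accuracy on QNLI.

However, the objective being ascended is the divergence from the model's own prediction. The clean input is a global minimum of that objective, so an ascent started there never moves. ScaLA's pseudocode leaves the starting point $y_0$ unspecified, and its convergence theorem assumes an approximate maximizer. How should the one step be randomized, and how much of the true maximum can it then guarantee?

We answer this question with three contributions. (1) We find the worst-case order $d^{-1/4}$ for the Gaussian start, and we characterize the i.i.d. symmetric starts whose guarantee is independent of $d$. (2) We compute the exact guarantee of a randomized label for every number of classes. Equivalently, we find the exact approximation ratio of one random hyperplane for the longest signed sum of vectors in $\mathbb R^k$. (3) We prove that this guarantee is optimal among all one-pass adversaries, including the constant.

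## 2 Background and Related Work

Miyato et al. (2019) replace the KL divergence by its quadratic expansion and maximize it over an $\ell_2$ ball with one power iteration. Random starts for that iteration were analyzed by Kuczyński and Woźniakowski (1992). SMART (Jiang et al., 2020) uses an $\ell_\infty$ ball and a Gaussian start. The corresponding iteration is the nonlinear power method of Boyd (1974), which Roth et al. (2020) connect to adversarial training. We use the same quadratic model and determine how much this iteration can lose.

Back-propagating a random output direction is an existing idea. Martens et al. (2012) use it to estimate curvature. The closest work is Output Diversified Sampling (Tashiro et al., 2020), which initializes attacks with signed steps along the gradient of a random combination of logits and is supported by experiments. Our Algorithm 1 is one such step with a particular covariance. What we add is its exact guarantee and its optimality.

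On the geometric side, we use the arcsine identity for hyperplane rounding (Goemans and Williamson, 1995). Nesterov (1998) obtains the ratio $2/\pi$ for positive semidefinite forms on the cube, after solving a semidefinite program on the whole matrix. Brieden et al. (2001) approximate radii of convex bodies from oracle queries, and Ambrus and Grundbacher (2025) bound long signed sums through the mean width. For a single random direction in $\mathbb R^k$, the elementary bound on the squared radius is $1/k$, and we know of no earlier sharp result. Our proofs also borrow the link between Cauchy variables and $\ell_1$ norms (Indyk, 2006) and a single-crossing argument from total positivity (Karlin, 1968).

## 3 Challenges and Motivation

Fix the network parameters and a clean embedding $\xi\in\mathbb R^d$. Let the logits $\ell:\mathbb R^d\to\mathbb R^K$ be $C^2$ near $\xi$, with Jacobian $J$ there. Put $\Phi=\operatorname{softmax}\circ\,\ell$, $\gamma=\Phi(\xi)$ and $k=K-1$. The inner objective is
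$$r(y)=\mathrm{KL}_{\rm sym}(\gamma,\Phi(y))=\langle\Phi(y)-\gamma,\ \ell(y)-\ell(\xi)\rangle .$$
Factor $\operatorname{diag}(\gamma)-\gamma\gamma^\top=BB^\top$ with $B\in\mathbb R^{K\times k}$, and set $A=J^\top B$. Writing $|\cdot|$ for the Euclidean norm, we have
$$r(\xi+\omega\delta)=\omega^2|A^\top\delta|^2+O(\omega^3),\qquad\delta\in[-1,1]^d.\tag{1}$$
ScaLA uses $\omega=10^{-5}$, and all our results concern the leading term in (1). Every $A\in\mathbb R^{d\times k}$ occurs, by taking affine logits with $J=B(B^\top B)^{-1}A^\top$.

Let $a_1,\dots,a_d$ be the rows of $A$, and define
$$Z=A^\top[-1,1]^d,\qquad R=\max_{z\in Z}|z|,$$
$$h(z)=\sum_i|\langle a_i,z\rangle|,\qquad p(z)=\sum_i\operatorname{sign}\langle a_i,z\rangle\,a_i .$$
Thus $h$ is the support function of the zonotope $Z$, and $p=\nabla h$ almost everywhere. The *ratio* of a method with output $\delta$ is
$$\inf_{A\ne0}\ \mathbb E|A^\top\delta|^2/R^2 .$$

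In these coordinates, PGA is $\delta\leftarrow\Pi(\delta+2\rho AA^\top\delta)$, where $\Pi$ clips to the cube. Since $A$ has no preferred scale, we study the scale-free limit $\delta\leftarrow\operatorname{sign}(AA^\top\delta)$. It acts on $z=A^\top\delta$ by $z\leftarrow p(z)$. Our upper bounds also hold for any positive step sizes fixed in advance (Remark A.2).

Let $\alpha_Y(d,K,\mathcal T)$ be the ratio of $\mathcal T$ steps started from a positive multiple of $(Y_1,\dots,Y_d)$, where the $Y_i$ are independent copies of a symmetric variable $Y\not\equiv0$.

**Binary analysis.** If $K=2$, then $p(z)=\pm R$ for every $z\ne0$. One step from any continuous start is therefore exact. QNLI is a binary task, so this agrees with ScaLA's ablation. It also suggests that the ablation says little about tasks with more classes, such as MNLI.

**Dimension analysis.** With a third class, the guarantee decays with $d$, and extra steps do not restore it.

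**Theorem 3.1 (Gaussian start).** *Let $Y$ be Gaussian and $d,K\ge3$. For every $\mathcal T\ge1$,*
$$\alpha_Y(d,K,\mathcal T)\le3.5\,d^{-1/4}.$$
*Conversely, $\alpha_Y(d,K,\mathcal T)\ge\frac2\pi d^{-1/4}$ for $\mathcal T\ge2$, and $\alpha_Y(d,3,1)\ge c\,d^{-1/4}$ for an absolute constant $c>0$.*

**Tail analysis.** Splitting a row of $A$ into $n$ equal parts leaves $Z$ unchanged, but divides that row's contribution to a Gaussian start by $\sqrt n$. A weak feature carried by one coordinate can thus hide a strong feature spread over many. A Cauchy start is unaffected by splitting, and its tail behavior turns out to be necessary.

**Theorem 3.2 (Dimension-free starts).** *Fix $K\ge3$ and $\mathcal T\ge1$. Then $\inf_d\alpha_Y(d,K,\mathcal T)>0$ if and only if there are $c_0,C_0>0$ such that*
$$c_0/t\le\Pr(|Y|>t)\le C_0/t\qquad\text{for all }t\ge1.\tag{2}$$
*Under (2), the ratio is at least $c/K$, where $c>0$ depends only on $c_0$ and $C_0$.*

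In particular, every such start with $\mathbb E|Y|<\infty$ fails, including the uniform one. Both theorems are proved in Appendix A.

## 4 The Proposed Method

The loss in Section 3 comes from the law of $A^\top\delta$ at the start, which the network can distort. We now choose the random direction in $\mathbb R^k$ directly.

### 4.1 Moving the Noise from the Input to the Label

Draw $v\sim N(0,\operatorname{diag}(\gamma)-\gamma\gamma^\top)$. Its entries sum to zero, so $\gamma-\eta v$ is a probability vector for small $\eta>0$, and
$$\nabla_y\,\mathrm{KL}_{\rm sym}(\gamma-\eta v,\Phi(y))\big|_{y=\xi}=2\eta J^\top v+O(\eta^2).$$
A signed step against a slightly perturbed label therefore gives $\delta=\operatorname{sign}(J^\top v)$. The gradient is taken at the clean input, so the extra forward pass of PGA-1 is not needed.

Write $v=Bz$ with $z\sim N(0,I_k)$. Then $A^\top\delta=p(z)$, and the expected value of the step is the Dirichlet energy $\mathbb E|\nabla h(z)|^2$.

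### 4.2 Finding the Worst Network

We must minimize this energy over zonotopes of circumradius one, or over their limits, the zonoids. The minimizer changes form at five classes. For $K\le5$ it solves an obstacle problem on the sphere, with obstacle $|z_1|$. For $K\ge5$ its generators lie on a single circular cone. The minimum values are $c_2=1$ and the following.

- **Three classes.** $c_3=(2\theta_0+\sin2\theta_0)/\pi$, where $\theta_0\in(0,\pi/2)$ solves $\tan\theta_0=\tanh(\pi/2-\theta_0)$.
- **Four classes.** $c_4=1-x_0^3$, where $x_0\in(0,1)$ solves $xF'(x)=F(x)$. Here $F$ is the even solution of $(1-x^2)F''-2xF'=F$ with $F(0)=1$.
- **Five or more classes.** With $U$ a coordinate of a uniform unit vector in $\mathbb R^{K-2}$,
$$c_K=\min_{t\ge0}\ \frac2\pi\,\mathbb E\left[(1+t^2U)\arcsin\frac{1+t^2U}{1+t^2}\right].\tag{3}$$

**Putting it together.** Algorithm 1 replaces the noise-generation step of ScaLA.

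> **Algorithm 1: One ascent step with a randomized label**
>
> **Input:** embedding $\xi$, radius $\omega$, and the clean forward pass with prediction $\gamma$.
>
> 1. Draw $g\sim N(0,I_K)$ and set $v=\sqrt\gamma\odot g-\langle\sqrt\gamma,g\rangle\gamma$.
> 2. Back-propagate $v$ from the logits to obtain $J^\top v$.
> 3. Return $\xi+\omega\operatorname{sign}(J^\top v)$.

A *one-pass adversary* knows $\gamma$ and $d$, chooses a possibly random $v\in\mathbb R^K$, and observes $J^\top v$. It has no other access to $J$. It may then output any point of the cube, with unlimited computation.

**Theorem 4.1 (Optimality of Algorithm 1; informal, see Theorem B.2).** *Algorithm 1 has ratio at least $c_K$ in every dimension. No one-pass adversary has a larger dimension-free ratio. Moreover, $c_5=1/2$ and*
$$c_K=\frac4{\pi(1+\sqrt{K-1})}+O(K^{-3/2}).$$

Thus, to leading order in $\omega$ and at every parameter value, the expected one-pass regularizer lies between $c_K$ times the exact regularizer and the exact regularizer itself.

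## 5 Evaluation

We compare methods by their worst-case ratios. We ran no training experiments and make no claim about test accuracy.

### 5.1 Main Results: Cost and Guarantee

| Noise | Extra forward, backward passes | $K=2$ | $K=3$ | General $K\ge3$ |
|---|---|---|---|---|
| Random signs | $0,\,0$ | $1/d$ | $1/d$ | $1/d$ |
| Ground-truth signed step | $0,\,1$ | $1$ | $0$ | $0$ |
| PGA-$\mathcal T$, Gaussian start | $\mathcal T,\,\mathcal T$ | $1$ | $\Theta(d^{-1/4})$ | $O(d^{-1/4})$ |
| PGA-1, Cauchy start | $1,\,1$ | $1$ | $\Omega(1)$ | $\Omega(1/K)$ |
| Algorithm 1, as $d\to\infty$ | $0,\,1$ | $1$ | $\approx0.707$ | $c_K$ |

The first row follows from $R^2\le d\sum_i|a_i|^2$, with equality for identical rows. For a three-class task with 128 tokens of width 768, the Gaussian start guarantees less than $0.2$ with any number of steps. Algorithm 1 guarantees more than $0.7$.

### 5.2 Analysis Results

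**Ground truth versus a random label.** The ground-truth step uses a direction $z$ fixed by $\gamma$ and the true class. Lemma A.1, rotated so that this direction is the first axis, gives ratio zero for $d,K\ge3$ as $L\to\infty$.

**Further steps.** For three classes, following Algorithm 1 with more PGA steps cannot raise the ratio to $0.78$. Take the two rows $(\frac12,\pm\frac14)$. The vertices $(\pm1,0)$ and $(0,\pm\frac12)$ are all fixed by $p$, so the ratio stays at $\frac2\pi(\arctan2+\frac14\arctan\frac12)<0.78$.

## 6 Conclusions and Future Directions

With at least three classes, the choice of randomization decides whether one ascent step has a dimension-free guarantee. An i.i.d. symmetric input start needs Cauchy-type tails, while a randomized label attains the best constant available from one backward pass.

We have not determined the exact ratio of the Cauchy start, which uses an extra forward pass and so lies outside the optimality theorem. The best ratio with $j$ backward passes is also open for $1<j<K-1$; at $j=K-1$ the passes reveal $A$. Radii too large for (1) remain untreated.

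## A Analysis of Input Starts

**Assumptions.** Let $A\ne0$, and choose a unit vector $u$ with $Ru\in Z$, so that $h(u)=R$. Put $\mathbf Y=(Y_1,\dots,Y_d)$, $z^{(0)}=A^\top\mathbf Y$ and $z^{(j+1)}=p(z^{(j)})$. We repeatedly use
$$|p(z)|\,|z|\ge\langle p(z),z\rangle=h(z)\ge R|\langle u,z\rangle|.\tag{4}$$
For $z\in Z$ we also have $h(z)\ge|z|^2$. Hence $|z^{(j)}|$ is nondecreasing for $j\ge1$.

**Lemma A.1.** *Let $m\ge1$, let $n\ge2$ be even, and let $L>0$. Give $A$ $m$ rows $(1/m,0)$ and $n$ rows $(\varepsilon_i,L)/n$, where the signs $\varepsilon_i$ sum to zero. Pad with zero rows and columns. If $|z_1|>L|z_2|$, then every iterate of $p$ from $z$ has norm $2$. Consequently, for all $\mathcal T\ge1$,*
$$\mathbb E|z^{(\mathcal T)}|^2/R^2\le4/L^2+\Pr\big(|z^{(0)}_1|\le L|z^{(0)}_2|\big).$$

*Proof.* The last $n$ rows sum to $(0,L)$, so $R\ge L$. If $|z_1|>L|z_2|$, the first $m$ rows receive the sign of $z_1$, and the others receive $\varepsilon_i\operatorname{sign}z_1$. Thus $p(z)=(\pm2,0)$, which satisfies the same condition. ∎

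**Remark A.2.** Under that condition, every nonzero row has a nonzero gradient coordinate at every step. Fix positive step sizes and replace $A$ by $MA$. For each such start and all large $M$, clipping sends these coordinates to the signs of their gradients. By bounded convergence, the bound also applies to the worst-case ratio of PGA with those step sizes.

**Proof of Theorem 3.1.** We may take $Y\sim N(0,1)$.

*Upper bound.* In Lemma A.1, take $m=1$ and the largest even $n\le d-1$. The two coordinates of $z^{(0)}$ are independent Gaussians with variances $1+1/n$ and $L^2/n$. The ratio is therefore at most
$$\frac4{L^2}+\frac2\pi\arctan\frac{L^2}{\sqrt{n+1}} .$$
With $L^4=2\pi\sqrt{n+1}$, this is at most $8(2\pi)^{-1/2}(n+1)^{-1/4}$. Since $n+1\ge3d/4$, it is at most $3.5\,d^{-1/4}$.

*Two or more steps.* Discard zero rows. Let $H=AA^\top$, $r_i=|He_i|$, $S=\sum_ir_i$ and $V_j=\mathbb E|z^{(j)}|^2$. Then $V_0=\operatorname{tr}H\le S$ and $\mathbb Eh(z^{(0)})=\sqrt{2/\pi}\,S$. By (4) and Cauchy–Schwarz, $V_1\ge2S/\pi$.

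Let $s$ be a maximizing vertex of the cube, so that $\|Hs\|_1\ge R^2$. With $\delta=\operatorname{sign}(H\mathbf Y)$, (4) and monotonicity give $|z^{(2)}|^2\ge h(z^{(1)})\ge|\langle Hs,\delta\rangle|$. The arcsine identity now yields
$$V_2\ge\mathbb E\big[\langle Hs,\delta\rangle\operatorname{sign}\langle s,\mathbf Y\rangle\big]=\frac2\pi\sum_i(Hs)_i\arcsin\frac{(Hs)_i}{r_i\sqrt d}\ge\frac2{\pi\sqrt d}\sum_i\frac{(Hs)_i^2}{r_i}\ge\frac{2R^4}{\pi S\sqrt d}.$$
Hence $V_2^2\ge V_1V_2\ge(2/\pi)^2R^4/\sqrt d$, and $V_{\mathcal T}\ge V_2$.

*One step, three classes.* Rotate so that the coordinates of $z=z^{(0)}$ are independent, with standard deviations $\sigma_j=|Ae_j|$. Put $w_j=h(e_j)\in[\sigma_j,\sqrt d\,\sigma_j]$. The rank-one case is exact, so assume $0<w_1\le w_2$. Then $R^2\le2w_2^2$.

We have $h(z)\ge|z_2|w_2-|z_1|w_1$ and $|p_1(z)|\le w_1$. By (4), $|p_2(z)|\ge w_2/2$ whenever $|z_2|w_2\ge4|z_1|w_1$. This event has probability $\frac2\pi\arctan(\beta/4)$, where
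$$\beta=\frac{\sigma_2w_2}{\sigma_1w_1}\ge\frac{w_2^2}{\sqrt d\,w_1^2}.$$
Applying the same argument with the indices exchanged, we get an absolute $c>0$ with
$$V_1\ge c\,[\,w_2^2\min(1,\beta)+w_1^2\min(1,1/\beta)\,].$$
If $\beta\ge1$, this is at least $cw_2^2$. Otherwise the AM–GM inequality bounds it below by $2cw_2^2d^{-1/4}$. ∎

**Proof of Theorem 3.2.** Define
$$G(t)=\mathbb E\min(Y^2/t^2,1)=t^{-2}\int_0^t2s\Pr(|Y|>s)\,ds .$$
Truncation, symmetry and Chebyshev's inequality give, for nonzero vectors $v_i$,
$$\Pr\Big(\big|\textstyle\sum_iY_iv_i\big|>t\Big)\le\sum_iG(t/|v_i|).\tag{5}$$
Esseen's (1968) inequality bounds $\sup_b\Pr(|Y_1+\dots+Y_m-b|\le t)$ by an absolute constant times $(m\,\mathbb E\min\{(Y_1-Y_2)^2/t^2,1\})^{-1/2}$. By symmetry the expectation is at least $G(t)/2$, so
$$\sup_b\Pr(|Y_1+\dots+Y_m-b|\le t)\le C/\sqrt{mG(t)}.\tag{6}$$

*Sufficiency.* Assume (2) with $C_0\ge1$. Then $G(t)\le2C_0/t$ for all $t>0$. For a standard Gaussian $g\in\mathbb R^k$,
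$$\sum_i|a_i|=\sqrt{\pi/2}\;\mathbb Eh(g)\le\sqrt{\pi k/2}\,R.$$
Thus (5) gives $\Pr(|z^{(0)}|>tR)\le C_0\sqrt{2\pi k}/t$.

Since $\sum_i|\langle a_i,u\rangle|=R$, the independent events $|Y_i\langle a_i,u\rangle|>R$ have probabilities summing to at least $c_0$. Flipping the sign of the largest summand shows that
$$\Pr(|\langle u,z^{(0)}\rangle|>R)\ge q:=(1-e^{-c_0})/2.$$
Take $t=2C_0\sqrt{2\pi k}/q$. By (4), $|z^{(1)}|\ge R/t$ with probability at least $q/2$. The ratio is therefore at least $q^3/(16\pi C_0^2k)$.

*Necessity.* Put $\Gamma(t)=tG(t)$. Suppose first that $0<c_1\le\Gamma\le C_1$ on $[1,\infty)$, with $C_1\ge1$. Then $\Pr(|Y|>t)\le C_1/t$ for all $t>0$. Splitting the integral for $G$ at $\lambda t$, where $\lambda=c_1/(4C_1)$, gives
$$c_1t\le2C_1\lambda t+t^2\Pr(|Y|>\lambda t)\qquad(t\ge1).$$
These two bounds imply (2).

So if (2) fails, the positive continuous function $\Gamma$ has unbounded ratios $\Gamma(t')/\Gamma(t)$ on every half-line $[t_0,\infty)$. Fix $\eta\in(0,1)$. Since $G(t)\to0$, we can choose $t,t'$ with
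$$G(t)\le\eta/2,\qquad\Gamma(t')\ge4\eta^{-4}\Gamma(t).$$
Apply Lemma A.1 with $L=\eta^{-1/2}$, $m=\lceil1/(\eta^2G(t'))\rceil$ and an even $n\in[\eta/(2G(t)),\eta/G(t)]$. By (5), with probability at least $1-\eta$,
$$L|z_2^{(0)}|\le L^2t/n\le2\Gamma(t)/\eta^2.$$
Condition on the last $n$ variables and apply (6). With probability at least $1-C\eta$,
$$|z_1^{(0)}|>t'/m\ge\eta^2\Gamma(t')/2\ge2\Gamma(t)/\eta^2.$$
The ratio is thus at most $(5+C)\eta$ for all $d\ge m+n$ and all $\mathcal T$. ∎

## B Optimality Analysis

**Assumptions.** The case $k=1$ was settled in Section 3, so let $k\ge2$. For Lipschitz, positively 1-homogeneous functions on $\mathbb R^k$, define
$$\mathcal E(f_1,f_2)=\mathbb E\langle\nabla f_1(z),\nabla f_2(z)\rangle,$$
with $z$ uniform on the unit sphere. A standard Gaussian $z$ gives the same value. Let $\Delta_S$ be the spherical Laplacian. If the distribution $\Delta_Sf_2$ is an integrable function, integration by parts gives
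$$\mathcal E(f_1,f_2)=\mathbb E[f_1\cdot(1-\Delta_S)f_2].\tag{7}$$

Write $z=(z_1,z_\perp)$, with $z_1=\cos\theta$ on the sphere. For $w$ uniform on the unit sphere of $\mathbb R^{k-1}$ and $t\ge0$, put
$$h_t(z)=\mathbb E_w|z_1+t\langle w,z_\perp\rangle| .$$
This is the support function generated by the cone of vectors $(1,tw)$. It satisfies $h_t(e_1)=1$, and $h_t\ge|z_1|$ by Jensen's inequality.

For $k\ge3$, the coordinate $U=w_1$ has density $\phi(x)\propto(1-x^2)^{(k-4)/2}$ on $(-1,1)$. Average the identity $\Delta|\langle a,z\rangle|=2|a|^2\delta_0(\langle a,z\rangle)$ over $a=(1,tw)$, where $\delta_0$ is the Dirac mass. For $t>0$ and $\tau=|\cot\theta|$, we obtain
$$(\Delta_S+k-1)h_t=\frac{2(1+t^2)}{t\sin\theta}\,\phi(\tau/t).\tag{8}$$

The following lemma supplies both the lower-bound certificate and the hard instance.

**Lemma B.1.** *There is a bounded, almost surely nonzero random vector $b\in\mathbb R^k$ such that $h_*(z)=\mathbb E|\langle b,z\rangle|$ is invariant under orthogonal maps fixing $e_1$, satisfies $h_*(e_1)=1$, and obeys*
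$$\mathcal E(h_t,h_*)\ge\mathcal E(h_*,h_*)=c_K\qquad\text{for all }t\ge0.\tag{9}$$

*Proof for $k=2,3$.*

**Step 1: the obstacle solution.** For $k=2$, put $f(\theta)=\cosh(\pi/2-\theta)$ and take $\theta_0$ from Section 4.2.

For $k=3$, put $f(\theta)=F(\cos\theta)$. The Taylor coefficients of $F$ satisfy
$$F_{n+2}=\frac{n^2+n+1}{(n+1)(n+2)}F_n .$$
The series has radius one. For even $n$, the coefficients are positive and $nF_n$ increases. Hence $xF'-F$ increases from $-1$ to $\infty$ on $[0,1)$, and its root $x_0$ is unique. Put $\theta_0=\arccos x_0$.

In both cases $\Delta_Sf=f$ away from the poles, $f$ is positive and decreasing on $(0,\pi/2]$, and $f'(\theta_0)/f(\theta_0)=-\tan\theta_0$. Define
$$h_*=\begin{cases}|\cos\theta|,&|z_1|\ge\cos\theta_0,\\[2pt]\cos\theta_0\,f(\theta)/f(\theta_0),&|z_1|<\cos\theta_0.\end{cases}$$
This function is $C^1$ and piecewise smooth on the sphere, and
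$$(1-\Delta_S)h_*=k|z_1|\,\mathbf 1\{|z_1|\ge\cos\theta_0\}.$$
Since $h_t\ge|z_1|$, equation (7) gives
$$\mathcal E(h_t,h_*)\ge k\,\mathbb E\big[z_1^2\,\mathbf 1\{|z_1|\ge\cos\theta_0\}\big]=\mathcal E(h_*,h_*).$$
The middle quantity equals $(2\theta_0+\sin2\theta_0)/\pi$ for $k=2$ and $1-x_0^3$ for $k=3$.

**Step 2: it is generated by a random vector.** We have
$$\Lambda:=(\Delta_S+k-1)h_*=k\,h_*\mathbf 1\{\sin\theta>\sin\theta_0\}\ge0 .$$
The kernel of $\Delta_S+k-1$ consists of the linear functions, so this operator is injective on even functions. For $k=2$, it follows that
$$h_*(\theta)=\tfrac12\int_0^\pi|\sin(\theta-\theta')|\,\Lambda(\theta')\,d\theta',$$
which is the required representation.

For $k=3$, put $s=\sin\theta$. The equation $(f'\sin\theta)'=f\sin\theta$ and the monotonicity of $f$ give, on $(0,\pi/2]$,
$$(f\sin\theta)'=f(\theta)\cos\theta-\int_\theta^{\pi/2}f(\theta')\sin\theta'\,d\theta'\ge0 .$$
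Thus $s\Lambda$ is a bounded nondecreasing function of $s$. Almost everywhere,
$$\Lambda=\int s^{-1}\mathbf 1\{s>\sigma\}\,d\nu(\sigma)$$
for a finite positive measure $\nu$ on $[\sin\theta_0,1]$.

With $t(\beta)=\sqrt{\beta^{-2}-1}$, equation (8) reads
$$(\Delta_S+2)h_{t(\beta)}=\frac{2\cdot\mathbf 1\{s>\beta\}}{\pi\beta\sqrt{s^2-\beta^2}}.$$
We also have the elementary integral
$$\int_\sigma^s\frac{d\beta}{\beta\sqrt{(\beta^2-\sigma^2)(s^2-\beta^2)}}=\frac\pi{2\sigma s}.$$
Injectivity therefore gives
$$h_*=\int\!\!\int_\sigma^1\frac{\sigma}{\sqrt{\beta^2-\sigma^2}}\;h_{t(\beta)}\,d\beta\,d\nu(\sigma).$$
This is a finite positive mixture of the $h_t$ with $t\le\cot\theta_0$. Evaluating at $e_1$ shows that its mass is one, which provides $b$.

*Proof for $k\ge4$.* We find $t_*$ such that $h_*=h_{t_*}$ works, with $b=(1,t_*w)$.

**Step 1: one sign change.** Let $\mu(x)=\mathbb E|x+U|$. With $x=\tau/t$, we have $h_t=t\mu(x)\sin\theta$. Since $\phi$ is nonincreasing on $[0,1)$, on that interval
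$$\mu'(x)=2\int_0^x\phi\ge2x\phi(x),\qquad\mu(x)-x\mu'(x)=2\int_x^1v\phi(v)\,dv=\frac{2(1-x^2)\phi(x)}{k-2}.\tag{10}$$
Put $\psi_t=(1-\Delta_S)h_t$. By (8),
$$\psi_t=\frac{\sin\theta}t\Big[kt^2\mu(x)-2(1+t^2)(1+t^2x^2)\phi(x)\Big].\tag{11}$$
So $\psi_t$ has the sign of
$$\frac{kt^2}{2(1+t^2)}-N_t(x),\qquad N_t(x)=\frac{(1+t^2x^2)\phi(x)}{\mu(x)} .$$

We claim that $N_t$ is nonincreasing on $[0,\infty)$ when $t^2\le k-3$. It vanishes for $x>1$. For $0<x<1$, (10) gives $\mu'/\mu\ge(k-2)x/(1+(k-3)x^2)$, and hence
$$(\log N_t)'=\frac{2t^2x}{1+t^2x^2}-\frac{(k-4)x}{1-x^2}-\frac{\mu'}\mu\le\frac{2t^2x}{1+t^2x^2}-\frac{2(k-3)x}{1+(k-3)x^2}\le0 .$$

**Step 2: a stationary cone.** Let $\kappa_t(\tau)=(1-\tau^2/t^2)_+^{(k-2)/2}$. By (10), $\partial_th_t=C_k\kappa_t(\tau)\sin\theta$ for a constant $C_k>0$. By (7),
$$D(t',t):=\partial_{t'}\mathcal E(h_{t'},h_t)=C_k\,\mathbb E[\kappa_{t'}(\tau)\,\psi_t\sin\theta].$$
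Substituting $\cot\theta=tx$ shows that $D(t,t)$ is a positive constant times
$$\int_0^1\frac{(1-x^2)^{(k-2)/2}}{(1+t^2x^2)^{(k+2)/2}}\Big[kt^2\mu(x)-2(1+t^2)(1+t^2x^2)\phi(x)\Big]dx .$$
This is continuous in $t$ and negative near zero. At $t^2=k-3$, Step 1 and (10) give
$$N_t(x)\le N_t(0)=\frac{k-2}2\le\frac{k(k-3)}{2(k-2)}=\frac{kt^2}{2(1+t^2)}.$$
Thus $\psi_t\ge0$ and $D(t,t)\ge0$ there. Some $t_*\in(0,\sqrt{k-3}\,]$ therefore satisfies $D(t_*,t_*)=0$.

**Step 3: stationarity implies (9).** By Step 1, there is $\tau_1\in[0,t_*]$ with $\psi_{t_*}<0$ for $\tau<\tau_1$ and $\psi_{t_*}\ge0$ for $\tau>\tau_1$. Since $D(t_*,t_*)=0$, we must have $\tau_1<t_*$. For $t>0$, set $\lambda=\kappa_t(\tau_1)/\kappa_{t_*}(\tau_1)$. Then
$$D(t,t_*)=C_k\,\mathbb E\big[(\kappa_t-\lambda\kappa_{t_*})\,\psi_{t_*}\sin\theta\big].$$

If $t>t_*$, the quotient $\kappa_t/\kappa_{t_*}$ increases on $[0,t_*)$, and $\kappa_{t_*}$ vanishes beyond that interval. The integrand is therefore nonnegative. If $t<t_*$, the quotient is nonincreasing and both functions vanish beyond $t_*$, so the integrand is nonpositive. Hence $\mathcal E(h_t,h_{t_*})$ is minimized at $t=t_*$, which is the inequality in (9).

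By Cauchy–Schwarz, $t_*$ also minimizes $\mathcal E(h_t,h_t)$. For independent $a=(1,tw)$ and $a'=(1,tw')$, the inner product $\langle a,a'\rangle$ has the law of $1+t^2U$. The arcsine identity shows that $\mathcal E(h_t,h_t)$ is the expression minimized in (3). So $\mathcal E(h_*,h_*)=c_K$. ∎

**Theorem B.2 (Formal version of Theorem 4.1).**

1. *For all $a_1,\dots,a_d\in\mathbb R^{K-1}$ and a standard Gaussian $z$,*
$$\mathbb E\Big|\sum_i\operatorname{sign}\langle a_i,z\rangle\,a_i\Big|^2\ \ge\ c_K\max_{\delta\in[-1,1]^d}\Big|\sum_i\delta_ia_i\Big|^2 .$$
2. *For every $K$ and $\epsilon>0$, and all sufficiently large $d$, every one-pass adversary has ratio at most $c_K+\epsilon$. In particular, the constant in part 1 is sharp.*
3. *$c_5=1/2$, and $c_K=4/(\pi(1+\sqrt{K-1}))+O(K^{-3/2})$.*

*Proof of part 1.* Rotate so that $h(e_1)=R$. Let $a$ be a vector with $\langle a,e_1\rangle\ne0$, and put $t=|a_\perp|/|\langle a,e_1\rangle|$. Averaging over the orthogonal maps fixing $e_1$ and using (9) gives
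$$\mathcal E(|\langle a,\cdot\rangle|,h_*)=|\langle a,e_1\rangle|\,\mathcal E(h_t,h_*)\ge c_K|\langle a,e_1\rangle| .$$
The resulting inequality extends to every $a$ by continuity. Summing over the rows gives $\mathcal E(h,h_*)\ge c_KR$. By Cauchy–Schwarz, $c_K^2R^2\le c_K\,\mathcal E(h,h)$, as required.

*Proof of part 2.* An adversary may use the magnitudes of the gradient entries as well as their signs. We make the magnitudes uninformative by rescaling the rows at random.

**Step 1: a random network.** Take $b$ from Lemma B.1 and multiply it by an independent random sign, so that it is symmetric. Let $S$ be independent of $b$, with density proportional to $s^{-2}$ on $[1,N]$. Give $A$ the rows $S_iOb_i$, where the $(S_i,b_i)$ are independent copies of $(S,b)$ and $O$ is an independent Haar orthogonal matrix. Testing $h$ in the direction $Oe_1$ gives
$$\mathbb ER^2\ge(d\,\mathbb ES)^2.\tag{12}$$

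Realize $A$ by $J=B(B^\top B)^{-1}A^\top$. The adversary then observes $Az$ for some $z$ independent of $A$, and we may assume $|z|=1$. Condition on $O$ and on the adversary's randomness. The vector $\zeta=O^\top z$ is uniform on the sphere and independent of the pairs $(S_i,b_i)$. The observations are $y_i=S_i\langle b_i,\zeta\rangle$, and the achieved value is $|\sum_i\delta_iS_ib_i|^2$.

**Step 2: reduction to one row.** For fixed $\zeta$, let $\bar b(y)=\mathbb E[Sb\mid S\langle b,\zeta\rangle=y]$. Given the observations, $\delta$ is fixed and the residuals $S_ib_i-\bar b(y_i)$ are independent and centered. Therefore
$$\mathbb E|A^\top\delta|^2\le\mathbb E\Big(\sup_{|e|=1}\sum_i|\langle e,\bar b(y_i)\rangle|\Big)^2+d\,\mathbb E|Sb|^2 .\tag{13}$$
The right side does not depend on the adversary. Its summands are bounded and uniformly Lipschitz in $e$, so the law of large numbers holds uniformly in $e$. Divided by $d^2$, the right side thus converges to $\mathbb E_\zeta M_N(\zeta)^2$, where
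$$M_N(\zeta)=\sup_{|e|=1}\mathbb E|\langle e,\bar b(y_1)\rangle|=\sup_{|\chi|\le1}\big|\mathbb E[Sb\,\chi(S\langle b,\zeta\rangle)]\big| .$$
The last supremum is over measurable functions $\chi$. Since $b$ is symmetric, odd functions suffice.

**Step 3: only signs matter.** For almost every $\zeta$, the variable $X=|\langle b,\zeta\rangle|$ is almost surely positive. For odd $\chi$, the density of $S$ gives
$$\frac{\mathbb E[Sb\,\chi(S\langle b,\zeta\rangle)]}{\mathbb ES}=\mathbb E\left[b\operatorname{sign}\langle b,\zeta\rangle\,\frac1{\log N}\int_X^{NX}\chi(s)\frac{ds}s\right].$$
Replacing the limits by $1$ and $N$ changes the integral by at most $2\min(|\log X|,\log N)$. The new integral is deterministic and has absolute value at most $\log N$. Since $\mathbb E[b\operatorname{sign}\langle b,\zeta\rangle]=\nabla h_*(\zeta)$,
$$\frac{M_N(\zeta)}{\mathbb ES}\le|\nabla h_*(\zeta)|+2\,\mathbb E\left[|b|\min\Big(1,\frac{|\log X|}{\log N}\Big)\right].$$
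Bounded convergence gives
$$\limsup_{N\to\infty}\frac{\mathbb E_\zeta M_N(\zeta)^2}{(\mathbb ES)^2}\le\mathcal E(h_*,h_*)=c_K.$$
Choose $N$ large and then $d$ large. By (12) and (13), every adversary satisfies $\mathbb E|A^\top\delta|^2\le(c_K+\epsilon)\,\mathbb ER^2$ on this random network. Its worst-case ratio is therefore at most $c_K+\epsilon$.

*Proof of part 3.* For $k=4$, we have $\phi=1/2$ and $\mu(x)=(1+x^2)/2$ on $[0,1)$. The bracket in (11) vanishes there when $t=1$, so we may take $t_*=1$. Since $(1+U)/2$ is uniform on $[0,1]$,
$$c_5=\frac4\pi\int_0^1x\arcsin x\,dx=\frac12 .$$

For general $k\ge4$, use $x^2\le x\arcsin x\le x^2+x^4$ on $[-1,1]$ in (3). Since $\mathbb EU^2=1/(k-1)$, the quadratic term contributes
$$\frac2\pi\cdot\frac{1+t^4/(k-1)}{1+t^2}.$$
Its minimum is $4/(\pi(1+\sqrt k))$, attained at $t^2=\sqrt k-1$. At that value, the quartic term contributes $\frac2\pi k^{-3/2}\,\mathbb E(1+t^2U)^4$. This is $O(k^{-3/2})$, because $\mathbb EU^4\le3/(k-1)^2$. ∎
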